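\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\T}{\mathcal{T}}
\newcommand{\imp}{\Rightarrow}
\newcommand{\eqv}{\Leftrightarrow}
\renewcommand{\vec}[1]{\overline{#1}}

\title{A syntactic modularity proof for cut admissibility in deduction modulo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We prove that cut admissibility in deduction modulo is modular, in classical
and in intuitionistic logic: if two confluent rewrite systems over disjoint
signatures admit cut, then so does their union. Neither termination nor
linearity is assumed. This follows from a theorem on layered theories, proved
by transforming derivations. The lower layer must not call the proposition
rules of the upper one, and the extension of the term rules must be
\emph{flat}: every solution of a unification problem with freshness
constraints over the old symbols must be an instance of an old solution. In
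classical logic this last condition is exact. An extension of the term rules
preserves the cut admissibility of all sets of proposition rules, finite or
infinite, if and only if it is flat.
\end{abstract}

\section{Introduction}

Deduction modulo~\cite{DHK} presents a theory by rewrite rules, on terms and
on atomic propositions, instead of axioms. Arithmetic and simple type theory
have such presentations. The tableau and resolution methods built on them are
complete when the cut rule is admissible, and whether it is depends on the
rules. Admissibility can fail for a confluent and terminating
system~\cite{DW}, and it is undecidable~\cite{BK}. It is therefore established
one theory at a time, most often by building a model.

Bonichon and Hermant~\cite{BH15} translate free-variable tableaux with
on-the-fly Skolemization into cut-free sequent proofs, with the aim of
obtaining such theorems from the completeness of tableaux. Their method draws
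attention to a basic question. A tableau adds Skolem symbols as it goes, so it
leaves the signature of the theory. Does cut admissibility survive the
addition of symbols? The same question arises on a larger scale whenever one
defines a function by rewriting, introduces a predicate on top of a library,
or merges two libraries. For term rewriting the answers are well known:
disjoint unions preserve confluence~\cite{Toy1} and do not preserve
termination~\cite{Toy2}. For cut admissibility we know of no earlier general
answer.

We give one. Theorem~\ref{thm:mod} combines two theories that admit cut, for
whatever reason, under two conditions. The lower theory must not call the
proposition rules of the upper one, and the extension of the term rules must
satisfy a condition on unification that we call flatness. In both classical
and intuitionistic logic, we deduce the following.
\begin{itemize}
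\item Cut admissibility is preserved by disjoint unions of confluent systems,
  and in particular by the addition of Skolem symbols.
\item For a confluent system, it is preserved by adding term rules headed by
  new symbols, provided that term rewriting remains confluent and every term
  has a normal form.
\item It suffices to check it on each strongly connected component of a
  dependency graph on the proposition rules.
\end{itemize}
Theorem~\ref{thm:exact} shows that, in classical logic, flatness describes
exactly the extensions of the term rules that preserve cut admissibility for
all, possibly infinite, sets of proposition rules.

\section{Sequent Calculus Modulo}\label{sec:calc}

We work in first-order logic without equality. Signatures are countable. They
may be many-sorted, with infinitely many variables of each sort; the sorts are
fixed and left implicit. Formulas are built from atoms with
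$\bot,\wedge,\vee,\imp,\forall,\exists$, and $\neg,\top,\eqv$ are
abbreviations. The formula $\bot$ is not an atom. Substitutions are written on
the right.

\begin{definition}[Theory]
A theory $\T=(\Sigma,E,U)$ consists of a signature, a set $E$ of equations
between terms, and a set $U$ of \emph{proposition rules} $P\to A$. Here $P$ is
an atom containing the free variables of $A$, and each rule is declared a
\emph{left} rule or a \emph{right} rule. We write $=_E$ for the congruence
generated by $E$ on terms and atoms. An atom $P'$ \emph{unfolds} to $A\sigma$
by the rule $P\to A$ if $P'=_E P\sigma$.
\end{definition}

The calculus of $\T$ has the rules of Figure~\ref{fig:calc} and the usual
logical rules, in their classical or intuitionistic version~\cite{TS}.
Sequents are made of multisets, and principal formulas are repeated in the
premises. An intuitionistic sequent has exactly one formula on the right,
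which is replaced instead of being repeated. As in tableaux, we call
$\forall$-left and $\exists$-right $\gamma$-rules, and the two eigenvariable
rules $\delta$-rules. Weakening, contraction, substitution, and the
replacement of an atom by an $E$-equal one preserve cut-free provability and
do not increase height.

\begin{figure}[ht]
\[
\frac{}{\Gamma,P\vdash P',\Delta}\;(P=_EP')\qquad
\frac{}{\Gamma,\bot\vdash\Delta}\qquad
\frac{\Gamma\vdash A,\Delta\qquad\Gamma,A\vdash\Delta}{\Gamma\vdash\Delta}\;
\text{cut}
\]
\[
\frac{\Gamma,P,A\vdash\Delta}{\Gamma,P\vdash\Delta}\;\text{left unfolding}
\qquad
\frac{\Gamma\vdash A,P,\Delta}{\Gamma\vdash P,\Delta}\;\text{right unfolding}
\]
\caption{Axioms, cut and unfoldings, classical version. In the last two rules
the atom $P$ unfolds to $A$ by a left rule and by a right rule respectively.}
\label{fig:calc}
\end{figure}

\emph{Provable} means provable with cut. A theory \emph{admits cut} if every
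provable sequent of its signature has a cut-free proof. Except in
Section~\ref{sec:exact}, every statement holds for each of the two logics.

The \emph{axiom} of a left rule $P\to A$ is the universal closure of
$P\imp A$. That of a right rule is the closure of $A\imp P$.

\begin{lemma}\label{lem:ax}
A theory proves the axioms of its rules. If $\Gamma\vdash\Delta$ is provable
in $(\Sigma,E,U_1\cup U_2)$, then $H,\Gamma\vdash\Delta$ is provable in
$(\Sigma,E,U_2)$ for some finite set $H$ of axioms of $U_1$.
\end{lemma}
\begin{proof}
An axiom is proved by one unfolding. Conversely, an unfolding is simulated by
instantiating its axiom and applying $\imp$-left and cut.\qed
\end{proof}

A \emph{rewrite system} $R$ consists of term rules and proposition rules. As
usual, no left-hand side is a variable, and no rule creates a free variable.
Confluence refers to both terms and formulas. The usual sequent calculus
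modulo $R$~\cite{DHK} has no unfolding. Instead, it has the axiom
$\Gamma,A\vdash A,\Delta$ for all $A$, and it may convert any formula along
the congruence $\equiv$ generated by $R$. We say that $R$ admits cut if this
calculus does.

Let $\T_R$ be the theory that takes the term rules of $R$ as equations, and
each proposition rule as both a left and a right rule. The following
comparison is essentially known~\cite{BK}.

\begin{proposition}\label{prop:usual}
If $\T_R$ admits cut, so does $R$. The converse holds if $R$ is confluent.
\end{proposition}
\begin{proof}
An unfolding is a contraction and a conversion, so proofs in $\T_R$ translate
to proofs modulo $R$ without new cuts. If $A\equiv B$, then $\T_R$ proves
$A\eqv B$ by Lemma~\ref{lem:ax}. The two calculi thus prove the same sequents,
and the first claim follows.

Let $R$ be confluent. We show, by induction on a cut-free proof modulo $R$,
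that every sequent congruent to its conclusion has a cut-free proof in $\T_R$.
Suppose for instance that $C$ is congruent to the principal formula
$A\wedge B$. By confluence $C$ reduces to a conjunction. As long as the
formula is an atom, each step of this reduction is a term step or an
unfolding. So finitely many unfoldings turn $C$ into $A'\wedge B'$ with
$A'\equiv A$ and $B'\equiv B$, and the induction hypothesis applies. The other
connectives, the quantifiers and $\bot$ are treated alike.

For the axiom, we must prove $A\vdash B$ when $A$ and $B$ have a common reduct
$D$. We use induction on the number of logical symbols of $D$, then on the
total length of the two reductions. If $A$ or $B$ is an atom whose reduction
uses a proposition rule, we unfold it. Otherwise they are $E$-equal atoms, or
they have the same main symbol as $D$ and we decompose both.\qed
\end{proof}

\section{Unification with Freshness Constraints}\label{sec:flat}

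A closed free-variable tableau consists of a tree of rules and a unifier. In a
sequent proof, the unifier must also respect the freshness of the
eigenvariables. We record this by a quantifier prefix, as in the linear
constant restrictions of Baader and Schulz~\cite{BS96}.

Fix an \emph{extension} $\Sigma_1\subseteq\Sigma$, $E_1\subseteq E$, with
$E_1$ over $\Sigma_1$. Terms and formulas over $\Sigma_1$ are called
\emph{pure}.

\begin{definition}[Constraint]
A constraint is an expression $Q_1x_1\cdots Q_nx_n\,S$, where each $Q_i$ is
$\forall$ or $\exists$, and $S$ is a finite set of equations between pure
terms in $x_1,\dots,x_n$. An \emph{$E$-solution} is a substitution $\tau$ of
$\Sigma$-terms for the $x_i$ such that:
\begin{itemize}
\item $s\tau=_Et\tau$ for every equation $s=t$ of $S$;
\item if $x_i$ is universal, then $x_i\tau$ is a variable, called an
  \emph{eigenvariable}, that does not occur in $x_j\tau$ for $j<i$.
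\end{itemize}
A \emph{pure solution} is defined in the same way with pure terms and $E_1$.
\end{definition}

\begin{definition}[Flat extension]
An $E$-solution $\tau$ \emph{factors} if there are a pure solution
$\tau^\circ$ and a substitution $\theta$ such that $\tau^\circ\theta$ is an
$E$-solution, $x_i\tau^\circ\theta=_Ex_i\tau$ for all $i$, and
$x_i\tau^\circ\theta=x_i\tau$ for universal $x_i$. The extension is
\emph{flat} if every $E$-solution of every constraint factors.
\end{definition}

The trivial extension is flat. Adding $f(g(x))=x$ to a free symbol $f$ is not,
since $\forall y\exists x\,(f(x)=y)$ acquires a solution. Adding $f(a)=f(b)$,
with new constants $a$ and $b$, is not flat either. Indeed
$\exists x\exists x'\,(f(x)=f(x'))$ acquires a solution that is not an
instance of an old one.

\begin{lemma}\label{lem:abs}
Let $X$ be the set of variables and $Z$ a set of additional variables. Let
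$\rho$ map $\Sigma$-terms over $X$ to pure terms over $X\cup Z$, and let
$\theta$ substitute $\Sigma$-terms over $X$ for the variables of $Z$. The
extension is flat if:
\begin{enumerate}
\item $\rho(x)=x$ for $x\in X$;
\item $t=_Et'$ implies $\rho(t)=_{E_1}\rho(t')$;
\item $\rho(f(t_1,\dots,t_k))=_{E_1}f(\rho(t_1),\dots,\rho(t_k))$ for
  $f\in\Sigma_1$;
\item $\rho(t)\theta=_Et$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tau$ be an $E$-solution. For each universal $x_i$, in increasing order,
rename its eigenvariable throughout the current solution. Choose a new
variable that avoids the $\rho$-images of the earlier components and their
$\theta$-instances. This step does not change the earlier components. We end
with a solution $\tau\beta$, where $\beta$ is a permutation of $X$.

Put $x_i\tau^\circ=\rho(x_i\tau\beta)$. By (2) and (3), $\tau^\circ$ solves
the equations modulo $E_1$. By (1) and the choice of $\beta$, both
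$\tau^\circ$ and $\tau^\circ\theta$ respect freshness. By (4), $\tau$ factors
through $\tau^\circ$ and $\theta\beta^{-1}$. The finitely many variables of
$Z$ in $\tau^\circ$ can be renamed into $X$.\qed
\end{proof}

\begin{proposition}\label{prop:flat}
The extension is flat in each of the following cases.
\begin{enumerate}
\item[(a)] $\Sigma$ is a disjoint union $\Sigma_1\sqcup\Sigma_2$, we have
  $E=E_1\cup E_2$ with $E_2$ over $\Sigma_2$, and neither $E_1$ nor $E_2$
  identifies two distinct variables.
\item[(b)] $E$ is a confluent set of term rules, every term has a normal form,
  and each left-hand side in $E\setminus E_1$ is headed by a symbol outside
  $\Sigma_1$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) We use the amalgamated product of~\cite{BS98}. For $Y\supseteq X$, let
$F_i(Y)$ be the free $E_i$-algebra on $Y$, and let $G_i(Y)=F_i(Y)\setminus Y$.
Since $E_i$ does not identify variables, $Y\subseteq Y'$ gives
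$G_i(Y)\subseteq G_i(Y')$. Put
\[
Y_1^0=Y_2^0=X,\qquad Y_1^{n+1}=X\sqcup G_2(Y_2^n),\qquad
Y_2^{n+1}=X\sqcup G_1(Y_1^n),
\]
and let $Y_1,Y_2$ be the unions of these increasing sequences. Both $F_1(Y_1)$
and $F_2(Y_2)$ have the carrier $X\sqcup G_1(Y_1)\sqcup G_2(Y_2)$. This set is
therefore an $E$-algebra $\mathcal A$.

Define a map $h$ from $\mathcal A$ to the free $E$-algebra on $X$ by induction
on $n$. It fixes $X$, and once defined on $Y_i^n$ it is extended to a
$\Sigma_i$-homomorphism on $F_i(Y_i^n)$. Then $h$ is a $\Sigma$-homomorphism,
so it sends the value in $\mathcal A$ of a term $t$ to the class of $t$. Take
$Z=Y_1\setminus X$. Let $\rho(t)$ be a pure term denoting the value of $t$ in
$F_1(Y_1)$, with $\rho(x)=x$, and let $z\theta$ be a term of the class $h(z)$.
Lemma~\ref{lem:abs} applies.

(b) Take a variable $z_u$ for each normal term $u$ headed by a symbol outside
$\Sigma_1$, and put $z_u\theta=u$. Then $\theta$ is injective on pure terms.
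Let $\rho(t)$ be the pure term such that $\rho(t)\theta$ is the normal form of
$t$. Conditions (1), (2) and (4) are clear.

For (3), let $w$ be the normal form of $f(\rho(t_1),\dots,\rho(t_k))$. Only
rules of $E_1$ apply to pure terms, so $w$ is pure and $E_1$-equal to that
term. A redex of $w\theta$ cannot lie within some $z_u\theta$. It would thus
be headed by a symbol of $\Sigma_1$ and match a pure left-hand side. By
injectivity it would come from a redex of $w$. Hence $w\theta$ is normal, and
$w=\rho(f(t_1,\dots,t_k))$.\qed
\end{proof}

\section{Modularity Proof}\label{sec:mod}

The goal of this section is the theorem below. An \emph{instance} of an atom
occurring in a rule is obtained by substituting $\Sigma$-terms for its
variables, including those that are bound in the rule.

\begin{theorem}[Modularity]\label{thm:mod}
Let $\T_1=(\Sigma_1,E_1,U_1)$ and $\T_2=(\Sigma,E,U_2)$ be theories with
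$\Sigma_1\subseteq\Sigma$ and $E_1\subseteq E$. Assume that:
\begin{enumerate}
\item[(i)] this extension is flat;
\item[(ii)] no instance of an atom occurring in a rule of $U_1$, on either
  side of the arrow, unfolds in $\T_2$.
\end{enumerate}
If $\T_1$ and $\T_2$ admit cut, then so does $\T=(\Sigma,E,U_1\cup U_2)$.
\end{theorem}

The rules of $U_2$ may use the symbols of $\Sigma_1$. The hypothesis on $\T_1$
concerns pure sequents only.

\subsection{Sources of Failure}

Neither condition can be dropped. In each of the next three examples, two
systems admit cut and their union proves $\vdash\bot$, which has no cut-free
proof. For the first two, recall that confluent, terminating and
quantifier-free systems admit cut~\cite{DW}. Term rules alone admit cut by
Lemma~\ref{lem:gentzen} below.

First take $A\to\neg B$ and $B\to A$, with $A$ and $B$ atoms. Then
$A\equiv\neg A$. Here condition (ii) fails in both directions.

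Next take $p(s(x))\to\neg p(x)$ and $c\to s(c)$. Then $p(c)\equiv\neg p(c)$.
Here condition (i) fails, because $\exists x\,(x=s(x))$ acquires a solution.

Termination does not repair this. Adapting a counterexample of~\cite{DW}, take
\[
p(n(u))\to\forall y\,\bigl(\forall z\,(p(a(z,y))\imp p(a(z,k)))
  \imp\neg p(a(u,y))\bigr).
\]
Give a large weight to the atoms that are not of the form $p(a(t,t'))$.
Unfolding lowers the weight and substitution does not raise it, so Gentzen's
induction shows that this rule admits cut. Now add $a(c,k)\to n(c)$, with $c$
a new constant. The union is orthogonal and terminating. Yet, for
$D=p(a(c,k))$, the instance $y:=k$ proves $D\imp\neg D$, and the instance
$z:=c$ proves $\neg D\imp D$.

Even over disjoint signatures, one cannot simply replace foreign terms by
variables and appeal to $\T_1$. In $\forall x\,(p(g(x))\imp p(x))$, the foreign
term $g(x)$ depends on a bound variable.

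\subsection{Outline of the Transformation}

Given a proof of $\Gamma\vdash\Delta$ in $\T$, we proceed in four steps.
\begin{enumerate}
\item \textbf{Hide} the rules of $U_1$ in hypotheses $H$, and eliminate the
  cuts in $\T_2$.
\item \textbf{Separate} the part of the new proof that concerns $H$ from the
  rest, by means of a pure interpolant $C$.
\item \textbf{Reprove} $C$ without cut in $\T_1$.
\item \textbf{Join} the two parts by a cut on $C$, and eliminate it.
\end{enumerate}

The last step looks circular. A cut on $P\imp P$, for instance, simulates a
cut on $P$. We avoid this by giving different names to the left and right
occurrences of each predicate. In the renamed theory, every cut is harmless.

\subsection{The Marked Theory}

\begin{lemma}\label{lem:gentzen}
A theory in which no predicate symbol heads both a left rule and a right rule
admits cut.
\end{lemma}
\begin{proof}
We eliminate a topmost cut by Gentzen's induction, on the number of logical
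symbols of the cut formula and then on the sum of the heights. The cut
permutes with any inference in which its formula is not principal, unfoldings
included. If its formula is one of the two atoms of an axiom, the other
premise yields the conclusion by replacement and contraction. If it is
principal in two logical rules, the usual reduction applies. The only
remaining case is that of an atom unfolded in both premises, and it is
excluded.\qed
\end{proof}

For each predicate symbol $p$, take two symbols $p^\ell$ and $p^r$. The
formulas $A^\ell$ and $A^r$ are defined by pushing the mark down to the atoms,
and changing it on the left of an implication:
\[
(A\imp B)^\ell=A^r\imp B^\ell,\qquad (A\imp B)^r=A^\ell\imp B^r .
\]

\begin{definition}[Marked theory]
The theory $\T^m$ has the function symbols and equations of $\T$, the marked
predicate symbols, and the following rules:
\begin{itemize}
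\item a left rule $P^\ell\to A^\ell$ for each left rule $P\to A$ of $\T$;
\item a right rule $P^r\to A^r$ for each right rule $P\to A$ of $\T$;
\item a left rule $p^\ell(\vec x)\to p^r(\vec x)$ for each predicate symbol
  $p$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:mark}
For any theory $\T$, the sequent $\Gamma\vdash\Delta$ has a cut-free proof in
$\T$ if and only if $\Gamma^\ell\vdash\Delta^r$ is provable, with cut, in
$\T^m$.
\end{lemma}
\begin{proof}
In a cut-free proof, mark the left formulas by $\ell$ and the right formulas
by $r$. Logical rules and unfoldings remain correct. An axiom becomes
$P^\ell\vdash P'^r$, which follows by a rule of the third kind.

Conversely, $\T^m$ admits cut by Lemma~\ref{lem:gentzen}. Erase the marks in a
cut-free proof of $\Gamma^\ell\vdash\Delta^r$. Unfoldings of the third kind
become replacements and contractions. All other inferences become inferences
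of $\T$.\qed
\end{proof}

\subsection{Separation}

\begin{lemma}[Separation]\label{lem:sep}
Assume conditions (i) and (ii). Let $H$ be a finite set of axioms of $U_1$,
and suppose that $H,\Gamma\vdash\Delta$ has a cut-free proof in $\T_2$. Then
there is a closed pure formula $C$ such that $H\vdash C$ is provable in
$(\Sigma_1,E_1,\emptyset)$ and $\Gamma^\ell,C^r\vdash\Delta^r$ is provable in
$\T_2^m$.
\end{lemma}

\begin{proof}
Let $\pi$ be the given proof. After renaming, each eigenvariable belongs to a
single inference, and occurs only in the sequents and instantiating terms
above it.

Call the formulas of $H$ \emph{lower}, and those of $\Gamma,\Delta$
\emph{upper}. The formulas introduced in the premises of an inference take the
status of its principal formula. Lower atoms are instances of atoms of $U_1$,
so by (ii) they are never unfolded in $\pi$.

\medskip\noindent\emph{The constraint of $\pi$.}
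List the lower $\gamma$-inferences and all the $\delta$-inferences, so that
each comes after those between it and the root. Attach a new variable $x_i$ to
the $i$-th one, existential for $\gamma$ and universal for $\delta$. Let
$x_i\tau$ be its term or its eigenvariable.

Replay the lower inferences with the $x_i$ in place of their terms. This
writes each lower formula as $F\tau$, where $F$ is pure and its free variables
are attached to inferences between it and the root. For each axiom whose two
atoms $P\tau$ and $P'\tau$ are lower, put in $S$ the equations between the
corresponding arguments of $P$ and $P'$.

Then $\tau$ is an $E$-solution of this constraint. By (i), it factors through
some $\tau^\circ$ and $\theta$. We write $F^\circ$ for $F\tau^\circ$.

\medskip\noindent\emph{The invariant.}
Consider a sequent $\Theta\tau,\Pi\vdash\Lambda\tau,\Omega$ of $\pi$, whose
upper formulas are $\Pi$ and $\Omega$. Let $C$ be a pure formula whose free
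variables are free in $\Theta^\circ,\Lambda^\circ$. We call $C$
\[
\begin{array}{l@{\quad\text{if}\quad}l@{\quad\text{and}\quad}l}
\text{a \emph{right interpolant}} & \Theta^\circ\vdash C,\Lambda^\circ
  & \Pi^\ell,(C\theta)^r\vdash\Omega^r,\\[2pt]
\text{a \emph{left interpolant}} & \Theta^\circ,C\vdash\Lambda^\circ
  & \Pi^\ell\vdash(C\theta)^\ell,\Omega^r .
\end{array}
\]
In each line, the first sequent must be provable in
$(\Sigma_1,E_1,\emptyset)$ and the second in $\T_2^m$. We call them the
\emph{pure half} and the \emph{marked half}.

In classical logic, negation exchanges the two kinds of interpolants, and we
show that each sequent of $\pi$ has both. In intuitionistic logic, we show
that it has a right interpolant if its right formula is upper, and a left one
if that formula is lower. At the root this gives the lemma, since $H$ is
closed.

We argue by induction from the axioms. Figure~\ref{fig:int} gives the
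interpolants, and we check its lines in turn.

\begin{figure}[ht]
\centering
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline
Last inference & right & left\\
\hline
axiom on two lower atoms, or on a lower $\bot$ & $\bot$ & $\top$\\
axiom on two upper atoms, or on an upper $\bot$ & $\top$ & $\bot$\\
mixed axiom, lower atom $P\tau$ on the left & $P^\circ$ & \\
mixed axiom, lower atom $P\tau$ on the right & & $P^\circ$\\
\hline
lower branching rule & $C_1\vee C_2$ & $C_1\wedge C_2$\\
upper branching rule & $C_1\wedge C_2$ & $C_1\vee C_2$\\
lower intuitionistic $\imp$-left & $C_1\imp C_2$ & $C_1\wedge C_2$\\
upper intuitionistic $\imp$-left & $C_1\wedge C_2$ & $C_1\imp C_2$\\
\hline
lower $\gamma$-rule & $\forall\vec z\,C_1$ & $\exists\vec z\,C_1$\\
lower $\delta$-rule & $\exists y^\circ C_1$ & $\forall y^\circ C_1$\\
any other rule with one premise & $C_1$ & $C_1$\\
\hline
\end{tabular}
\caption{Interpolants, from the interpolants $C_1,C_2$ of the premises. The
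branching rules are $\wedge$-right, $\vee$-left and classical $\imp$-left.}
\label{fig:int}
\end{figure}

\begin{itemize}
\item \emph{Axioms.} For two lower atoms, $P^\circ=_{E_1}P'^\circ$ because
  $\tau^\circ$ solves $S$. For two upper atoms, $\T_2^m$ proves
  $P^\ell\vdash P'^r$. The cases of $\bot$ are immediate. In a mixed axiom,
  the upper atom is $E$-equal to $P\tau$, hence to $P^\circ\theta$. These two
  atoms receive the same mark, so both halves are axioms. The blank entries
  are needed only in classical logic, where negation provides them.

\item \emph{Propositional rules other than intuitionistic $\imp$-left.} Take
  interpolants of the required kind for the premises. Apply the rule itself in
  the half that contains its principal formula. If there are two premises,
  introduce the displayed connective in both halves.

\item \emph{Intuitionistic $\imp$-left.} Here $C_2$ has the kind required for
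  the conclusion.

  If the principal formula $(F\imp G)\tau$ is lower, then $C_1$ is a left
  interpolant: $\Theta^\circ,C_1\vdash F^\circ$ and
  $\Pi^\ell\vdash(C_1\theta)^\ell$. So $C_1$ yields $G^\circ$ in the pure
  half, and $(C_1\theta)^\ell$ is available in the marked half. Both entries
  follow, using $(C_1\imp C_2)^r=C_1^\ell\imp C_2^r$.

  If the principal formula $F\imp G$ is upper, then $C_1$ is a right
  interpolant: $\Theta^\circ\vdash C_1$ and
  $\Pi^\ell,(C_1\theta)^r\vdash F^r$. So $C_1$ is available in the pure half,
  and $(C_1\theta)^r$ yields $G^\ell$ in the marked half. Both entries follow,
  using $(C_1\imp C_2)^\ell=C_1^r\imp C_2^\ell$.

\item \emph{Unfoldings and upper $\gamma$-rules.} Their principal formula is
  upper. Apply the same rule in the marked half.

\item \emph{Lower $\gamma$-rule, attached to $x_i$.} Let $\vec z$ list the
  free variables of $C_1$ that are not free in $\Theta^\circ,\Lambda^\circ$.
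  In the pure half, apply the rule with the term $x_i\tau^\circ$, then
  quantify $\vec z$ as eigenvariables. In the marked half, instantiate
  $\vec z$ by $\vec z\theta$.

\item \emph{$\delta$-rule, attached to $x_i$.} Put $y=x_i\tau$ and
  $y^\circ=x_i\tau^\circ$, so that $y^\circ\theta=y$. Each free variable $z$
  of $\Theta^\circ,\Lambda^\circ$ occurs in some $x_j\tau^\circ$ with $j<i$.
  Since $\tau^\circ$ and $\tau^\circ\theta$ are solutions, $z\neq y^\circ$ and
  $y$ does not occur in $z\theta$.

  If the rule is upper, $y$ is therefore not free in $C_1\theta$, and the rule
  applies in the marked half.

  If it is lower, first quantify $y^\circ$ in $C_1$ by a $\gamma$-rule in the
  pure half. Then apply the rule there with eigenvariable $y^\circ$. In the
  marked half, $(\exists y^\circ C_1)\theta$ is $\exists y\,(C_1\theta)$ up to
  renaming, and likewise for $\forall$. As $y$ is not free in $\Pi,\Omega$, a
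  $\delta$-rule introduces this quantifier.\qed
\end{itemize}
\end{proof}

We can now prove Theorem~\ref{thm:mod}. Let $\Gamma\vdash\Delta$ be provable
in $\T$. By Lemma~\ref{lem:ax}, some sequent $H,\Gamma\vdash\Delta$ is
provable in $\T_2$, hence provable there without cut. Let $C$ be given by
Lemma~\ref{lem:sep}.

The theory $\T_1$ proves the formulas of $H$, so it proves the pure sequent
$\vdash C$. It does so without cut, and this proof is also a cut-free proof in
$\T$. By Lemma~\ref{lem:mark}, $\T^m$ proves $\vdash C^r$. It also proves
$\Gamma^\ell,C^r\vdash\Delta^r$, since it contains $\T_2^m$. A cut gives
$\Gamma^\ell\vdash\Delta^r$. By Lemma~\ref{lem:mark} again,
$\Gamma\vdash\Delta$ has a cut-free proof in $\T$.\qed

\subsection{Consequences}

\begin{corollary}[Disjoint unions]\label{cor:disj}
Let $R_1$ and $R_2$ be confluent rewrite systems over disjoint signatures. If
each admits cut in its own signature, then $R_1\cup R_2$ admits cut.
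\end{corollary}
\begin{proof}
By Proposition~\ref{prop:usual}, each $\T_{R_i}=(\Sigma_i,E_i,U_i)$ admits
cut. By confluence, $E_i$ does not identify distinct variables. The union
$(\Sigma,E)$ is thus a flat extension of both $(\Sigma_i,E_i)$, by
Proposition~\ref{prop:flat}(a).

The theory $(\Sigma,E,\emptyset)$ admits cut by Lemma~\ref{lem:gentzen}.
Theorem~\ref{thm:mod}, with lower theory $\T_{R_2}$, shows that
$(\Sigma,E,U_2)$ admits cut. Apply the theorem again, with lower theory
$\T_{R_1}$. Condition (ii) holds because the predicate symbols differ. Conclude
by Proposition~\ref{prop:usual}.\qed
\end{proof}

The addition of Skolem symbols is the case where $R_2$ has no rule.

\begin{corollary}[Definitions]\label{cor:def}
Let $R_1$ be a confluent system over $\Sigma_1$ that admits cut. Let $R_2$ be
a system over a larger signature, with all left-hand sides headed by symbols
outside $\Sigma_1$. Let $R_2^+$ be $R_2$ together with the term rules of
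$R_1$. Assume that $R_2^+$ is confluent and that every term has a normal form.
If $R_2^+$ admits cut, in particular if $R_2$ has only term rules, then
$R_1\cup R_2$ admits cut.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:mod} to $\T_{R_1}$ and $\T_{R_2^+}$, using
Propositions~\ref{prop:usual} and~\ref{prop:flat}(b). The particular case is
Lemma~\ref{lem:gentzen}.\qed
\end{proof}

For example, simple type theory has a confluent presentation that admits
cut~\cite{DW}. It still admits cut after the addition of any term rules headed
by new function symbols, provided that term rewriting remains confluent and
normalizing. The new functions may compute propositions, and no recursion
scheme is imposed on them.

Now fix a theory $(\Sigma,E,U)$. Its \emph{dependency graph} has the rules of
$U$ as vertices. There is an edge from $u$ to $v$ if some instance of an atom
occurring in $u$ unfolds by $v$.

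\begin{corollary}[Components]
If $(\Sigma,E,U')$ admits cut for every strongly connected component $U'$ of
the dependency graph, then $(\Sigma,E,U)$ admits cut.
\end{corollary}
\begin{proof}
A proof uses rules from finitely many components. Order these so that no edge
leads to a later one. Add them one at a time by Theorem~\ref{thm:mod}, with
the trivial extension.\qed
\end{proof}

Each component may be treated by a different criterion, and the order on the
components need not be well-founded.

\section{Necessity of Flatness}\label{sec:exact}

In this section the logic is classical. The signatures $\Sigma_1$ and $\Sigma$
consist of function symbols, and a theory has in addition the predicate
symbols of its rules. We use the completeness theorem: by Lemma~\ref{lem:ax},
a sequent is provable in $(\Sigma,E,U)$ exactly when it holds in all the
structures that satisfy $E$ and the axioms of $U$.

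\begin{theorem}\label{thm:exact}
For an extension $\Sigma_1\subseteq\Sigma$, $E_1\subseteq E$, the following
are equivalent in classical logic.
\begin{enumerate}
\item The extension is flat.
\item For every set $U$ of proposition rules over $\Sigma_1$, finite or
  infinite, if $(\Sigma_1,E_1,U)$ admits cut then so does $(\Sigma,E,U)$.
\end{enumerate}
In (2), it suffices to consider sets in which each predicate symbol $p$ has a
single rule, of the form $p(\vec x)\to A$, used on both sides.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:mod}, with $U_2=\emptyset$, shows that (1) implies (2).

Assume (2). Let $\tau$ be an $E$-solution of
$Q_1x_1\cdots Q_nx_n\,(\vec s=\vec t)$. Let $\vec y$ be its eigenvariables,
and $V$ the set of the other variables in its terms. Write $Q_i'$ for the
quantifier dual to $Q_i$, and put
\[
A=\forall\vec w\,K(\vec w,\vec w)\;\wedge\;
  Q_1'x_1\cdots Q_n'x_n\,\bigl(K(\vec s,\vec t)\imp M(\vec x)\bigr),
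\qquad
B=\exists\vec y\,M(\vec x\tau).
\]
Following $\tau$ along the prefix proves $A\vdash B$ modulo $E$. We build a
theory in which $A$ is provable, while a cut-free proof of $B$ can reach only
the pure consequences of $A$ about $M$.

Let $C_0,C_1,\dots$ list the pure sentences that follow from $A$ modulo $E_1$
and have no predicate symbol other than $M$. With nullary predicates $N_k$,
let $U$ consist of the following rules, used on both sides:
\begin{align*}
K(\vec v,\vec w)&\to\bigl(K(\vec v,\vec w)\eqv A\bigr),\\
M(\vec x)&\to\bigl(M(\vec x)\eqv N_0\bigr),\\
N_k&\to\bigl(N_k\eqv(N_0\wedge N_{k+1}\wedge C_k)\bigr)\qquad(k\geq0).
\end{align*}
Each rule has the form $P\to(P\eqv D)$ with $D$ closed, and its two axioms
together are equivalent to $D$. Modulo $E_1$, the axioms of $U$ are therefore
equivalent to $A$ together with all the $N_k$.

\medskip\noindent\emph{The theory $(\Sigma_1,E_1,U)$ admits cut.}
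Let $\Gamma\vdash\Delta$ be provable, and let
$G=\bigwedge\Gamma\imp\bigvee\Delta$. By Lemma~\ref{lem:mark}, it suffices to
show that $G^r$ holds in every model of the marked theory.

In such a model $p^\ell\subseteq p^r$. Interpret each unmarked $p$ as $p^r$.
By induction on formulas, $F^\ell$ implies $F$, and $F$ implies $F^r$.

Call an atom $P$, with parameters from the model, \emph{decided} if $P^\ell$
is true or $P^r$ is false. If $P$ is decided and has the rule
$P\to(P\eqv D)$, then $D^\ell$ holds. Indeed, if $P^\ell$ is true, the left
rule gives $P^r\imp D^\ell$. If $P^r$ is false, the right rule makes
$(P^\ell\imp D^r)\wedge(D^\ell\imp P^r)$ false, and its first conjunct is
true.

Consequently, either all the $N_k^\ell$ and $C_k^\ell$ hold, or no $N_k$ and
no $M$-atom is decided. In both cases all the $N_k^r$ hold. We distinguish
three cases.
\begin{itemize}
\item Some $K$-atom is decided. Then $A^\ell$ holds, hence $A$. So $G$ holds,
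  hence $G^r$.
\item No $K$-atom and no $M$-atom is decided. Then $K$ and $M$ are true
  everywhere, so $A$ holds, and we conclude in the same way.
\item No $K$-atom is decided, but some $M$-atom is. Obtain $F$ from $G$ by
  replacing the $N_k$ and the positive $K$-atoms by $\top$, and the negative
  $K$-atoms by $\bot$. By monotonicity $F$ follows from $A$, so its closure is
  some $C_k$. Hence $F^\ell$ holds, and so does $F^r$. In this model, $F^r$ is
  equivalent to $G^r$.
\end{itemize}

\medskip\noindent\emph{The solution $\tau$ factors.}
By (2), the sequent $\vdash B$ has a cut-free proof in $(\Sigma,E,U)$. The
predicate $K$ never appears in that proof. So $B$ holds, under every
assignment, in each structure that satisfies $E$ and all the $C_k$: it is
enough to make the $N_k$ true.

Fix a substitution $\theta$ that maps the variables onto the set of all
$\Sigma$-terms. Let $\mathcal W$ be the free $E$-algebra on the variables.
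Interpret $M$ in $\mathcal W$ by the tuples $\vec x\tau^\circ\theta$ such that
$\tau^\circ$ is a pure solution and $\tau^\circ\theta$ is an $E$-solution with
eigenvariables outside $V$.

We claim that $\mathcal W$ satisfies the $C_k$. Let $\mathcal N$ be the free
$E_1$-algebra on the variables. Then $\theta$ induces a surjective
$\Sigma_1$-homomorphism $\mathcal N\to\mathcal W$. In $\mathcal N$, interpret
$K$ as equality of tuples, and $M$ as the inverse image of $M$. Since the
language has no equality, the two structures satisfy the same pure sentences
about $M$. It thus suffices to check $A$ in $\mathcal N$.

Go through the prefix of $A$, choosing a pure term for each value met. At an
existential quantifier, choose a variable $z$ such that $z\theta$ is a
variable outside $V$ that does not occur in the $\theta$-instances of the
earlier terms. Then $z$ does not occur in the earlier terms either. If
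$K(\vec s,\vec t)$ holds at the end, the chosen terms form a pure solution of
the required kind, so $M(\vec x)$ holds. This proves the claim.

Hence $B$ holds in $\mathcal W$, each variable being interpreted by itself. So
there is a solution $\tau^\circ\theta$ as above that is $E$-equal to an
instance of $\tau$ in which only $\vec y$ is substituted. Let $\vec y'$ be its
eigenvariables. Comparing the universal components gives
$\vec x\tau[\vec y'/\vec y]=_E\vec x\tau^\circ\theta$. Choose a permutation
$\beta$ of the variables that fixes $V$ pointwise and sends $\vec y'$ to
$\vec y$. Then $\tau$ factors through $\tau^\circ$ and $\theta\beta$.\qed
\end{proof}

\section{Related Work and Conclusion}

Dowek and Werner~\cite{DW} prove cut elimination modulo for several classes of
systems by constructing pre-models, and Dowek~\cite{Dow07} abstracts their
argument into super-consistency. Hermant~\cite{Her05}, and Bonichon and
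Hermant~\cite{BH06}, obtain admissibility from completeness, under an order
condition or a positivity condition. They also treat a mixture of these two
conditions, which is the closest result to ours that we know of. These
arguments rely on a particular construction of models.
Theorem~\ref{thm:mod} uses only the fact that the two parts admit cut. Burel
and Kirchner~\cite{BK} study the complementary problem of restoring
admissibility by adding rules.

Several of our tools are borrowed. The separation of left and right rules is
that of polarized deduction modulo~\cite{Dow10}. The marked theory is a
syntactic form of the partial valuations of Sch\"utte~\cite{Sch} and of the
three-valued models of Girard~\cite{Gir}. Lemma~\ref{lem:sep} follows
Maehara's method (see~\cite{TS}), with polarities tracked as in Lyndon's
interpolation theorem~\cite{Lyn}. The constraints and the amalgamated product
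come from the combination of unification algorithms~\cite{BS96,BS98}, and the
dependency graph is modelled on the one used for termination~\cite{AG}. The
rules of Section~\ref{sec:exact}, in which an atom releases an axiom, are in
the spirit of Burel's presentations of arbitrary consistent
theories~\cite{Bur}. What we add is the modularity theorem, and the
identification of flatness as the exact condition on terms in classical logic.

In~\cite{BH15}, the freshness of eigenvariables is the obstacle to reading a
tableau as a sequent proof. Here, unification under the same freshness
conditions determines when a cut elimination theorem can be reused in a larger
language.

Three questions remain open. Our proof that flatness is necessary is
classical, and we do not know whether it extends to intuitionistic logic. It
also uses infinitely many rules, so a weaker condition might suffice for
finite systems. Finally, our results concern the existence of cut-free proofs.
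They do not settle whether the termination of proof reduction is modular.

\end{document}
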